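# Chernoff and Cramér type bounds for *L*-statistics with arbitrary weights and distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Chernoff's inequality, with the Kullback–Leibler exponent $nK$, holds up to a polynomial factor for every *L*-statistic with nonnegative weights, every distribution and every sample size. A local version holds for weights of any sign. For heavily trimmed *L*-statistics we compare the tail with the normal tail at $x=\sqrt{2nK}$ in the whole range $0\le x\le A\sqrt n$, without smoothness or moment assumptions. The ratio of the tails is at most a power of $x$, and for positive Lipschitz weights so is its reciprocal. For general nonnegative weights and $x\to\infty$, $x=o(\sqrt n)$, the smallest possible ratio is $\exp\{-(c+o(1))x^{2/3}\}$, and we find $c$ explicitly.

## 1. Introduction and main results

For the mean of independent observations, Chernoff's inequality bounds the tail at every sample size by $e^{-nK}$, where $K$ is the least Kullback–Leibler divergence of a distribution with the deviant mean. For linear combinations of order statistics the theory of large deviations is much less complete.

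Cramér type results, which concern the relative error of the normal approximation, were obtained for smooth weight functions by Vandemaele and Veraverbeke (1982) and Bentkus and Zitikis (1990), and for heavily trimmed *L*-statistics by Callaert et al. (1982). Gribkova (2016, 2017) took weights close to a Lipschitz function and reduced the assumptions on the quantile function to a modulus of continuity near the two trimming points. A logarithmic modulus gives the zone $x\le c\sqrt{\log n}$, and a Hölder modulus gives a power zone of width at most $o(n^{1/6})$. Some such assumption is needed, since a jump at a trimming point destroys asymptotic normality (Stigler, 1973). For the trimmed mean there are also the saddlepoint approximations of Helmers et al. (2004) and the finite-sample bounds of Oliveira et al. (2025).

Chernoff type results are due to Groeneboom et al. (1979), Groeneboom and Shorack (1981), Boistard (2007) and, in the moderate zone, Gao and Zhao (2011). They give the leading term of the logarithm of the tail for a fixed distribution and a fixed weight function. The finite-sample inequality of Csiszár (1984) requires a convex set of distributions, and even the trimmed mean does not in general define one. The general methods for nonconvex problems that began with Chatterjee and Dembo (2016) use bounds on derivatives and lose a power of $n$ in the exponent.

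In this article we show that for *L*-statistics the loss in the exponent is only logarithmic, however irregular the weights and the distribution may be. The proof rests on a Hardy type inequality with an exact constant, which can be iterated along the order statistics. Under heavy trimming we also determine exactly how far below $e^{-nK}$ the tail can fall in the moderate zone.

Let $X_1,\dots,X_n$ be i.i.d. real random variables with distribution function $F$, order statistics $X_{1:n}\le\dots\le X_{n:n}$ and empirical distribution function $F_n$. Consider

$$L_n=n^{-1}\sum_{i=k_n+1}^{n-m_n}c_{i,n}X_{i:n},\qquad 0\le k_n<n-m_n\le n,\tag{1.1}$$

and put $\alpha_n=k_n/n$, $\beta_n=m_n/n$, $p_i=(i-\frac12)/n$. For a distribution function $G$ with left-continuous inverse $G^{-1}$ define

$$T_n(G)=n^{-1}\sum_{i=k_n+1}^{n-m_n}c_{i,n}G^{-1}(p_i),$$

so that $L_n=T_n(F_n)$. Let $K(G,F)=\int\log(dG/dF)\,dG$ if $G\ll F$, and $K(G,F)=\infty$ otherwise. For $t\in\mathbb R$ put

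$$y=n\inf\{K(G,F):T_n(G)\ge t\},\qquad x=\sqrt{2y}.\tag{1.2}$$

The number $x$ replaces the standardized deviation of the classical theorems. It is defined whether or not $L_n$ is asymptotically normal.

We will use the following conditions, in which $\varepsilon>0$ is fixed. None of them concerns $F$.

**(i)** *$c_{i,n}\ge0$ for all $i$.*

**(ii)** *$\min(\alpha_n,\ \beta_n,\ 1-\alpha_n-\beta_n)\ge\varepsilon$.*

**(iii)** *The weights in (1.1) satisfy $\varepsilon\le c_{i,n}\le1/\varepsilon$ and $|c_{i+1,n}-c_{i,n}|\le1/(\varepsilon n)$.*

Our main result needs no trimming.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds for all $n$, $F$, $k_n$, $m_n$ and $t$.*

*(a) Under condition* **(i)**,

$$\mathbf P\{L_n\ge t\}\le Cn^3(1+y)^3e^{-y}.\tag{1.3}$$

*(b) For arbitrary real weights and every $\delta>0$,*

$$\mathbf P\{|L_n-t|\le\delta\}\le C\sqrt n\,(y_\delta+\log 2n)\,e^{-y_\delta},\tag{1.4}$$

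*where $y_\delta=n\inf\{K(G,F):|T_n(G)-t|\le4\delta\}$.*

*The right-hand sides are read as zero when the infimum is infinite.*

Under heavy trimming the factor can be made independent of $n$, so that the bound covers moderate deviations as well. Let $\Phi$ be the standard normal distribution function, and let $a_1=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Define

$$r_n(t)=\frac{\mathbf P\{L_n\ge t\}}{1-\Phi(x)},\qquad \kappa=2^{-1/3}|a_1|,\qquad \theta_n=\operatorname{arsinh}\sqrt{\frac{1-\alpha_n-\beta_n}{\alpha_n\beta_n}}.$$

**Theorem 1.2.** *Suppose that* **(i)** *and* **(ii)** *hold, and let $A>0$. There are constants $C$ and $n_0$, depending only on $\varepsilon$ and $A$, such that the following holds for every $F$.*

*(a) Whenever $x<\infty$,*

$$r_n(t)\le C(1+x)^{25}.\tag{1.5}$$

*(b) If $n\ge n_0$ and $x\le A\sqrt n$, then*

$$\log r_n(t)\ge-\kappa(\theta_nx)^{2/3}\Big(1+\frac{Cx}{\sqrt n}\Big)-C\log(2+x).\tag{1.6}$$

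*(c) If* **(iii)** *also holds, then in the same range*

$$|\log r_n(t)|\le C\log(2+x).\tag{1.7}$$

Part (c) applies to trimmed means and to positive Lipschitz weight functions, for distributions with any atoms and gaps. For general weights, neither the exponent $2/3$ nor the constant in (1.6) can be improved.

**Theorem 1.3.** *Let $k_n,m_n$ satisfy* **(ii)***, and let $x_n\to\infty$, $x_n=o(\sqrt n)$. There are finitely supported distributions $F=F^{(n)}$, positive weights $c_{i,n}$ and levels $t_n$ for which $x\sim x_n$ and*

$$\log r_n(t_n)\sim-\kappa(\theta_nx)^{2/3}.$$

The functional $T_n$ can be replaced by the usual one.

**Corollary 1.1.** *Suppose that* **(ii)** *holds and $c_{i,n}=n\int_{(i-1)/n}^{i/n}J(s)\,ds$, where $J\ge0$ is integrable and vanishes outside $[\alpha_n,1-\beta_n]$. Put*

$$K_J(t)=\inf\Big\{K(G,F):\int_0^1J(s)G^{-1}(s)\,ds\ge t\Big\}.$$

*If $K_J(t)\le A^2/2$ and $n\ge n_0$, then $|y-nK_J(t)|\le C$, and Theorem 1.2 holds with $x=\sqrt{2nK_J(t)}$. Here $C$ and $n_0$ depend only on $\varepsilon$ and $A$. In particular,*

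$$-Cn^{1/3}\le\log\mathbf P\{L_n\ge t\}+nK_J(t)\le C\log n,$$

*and under* **(iii)** *the left-hand side may be replaced by $-C\log n$.*

For nonnegative $J$ this supplies a remainder term in the theorem of Groeneboom et al. (1979), without any continuity assumption on $K_J$.

**Remark 1.1.** The proof of (1.4) applies to any statistic $\sum_ih_i(X_{i:n})$ with real Borel functions $h_i$, such as the Cramér–von Mises statistic. The proofs of (1.3), (1.5) and (1.6) apply when the $h_i$ are nondecreasing.

**Remark 1.2.** We do not claim that $r_n(t)\to1$, which is false in this generality. The exponents in (1.3) and (1.5) have not been optimized. Remark 3.1 shows that 25 cannot be replaced by a number below 2, and that no fixed power suffices for general monotone statistics.

Section 2 contains the basic inequality, and the theorems are proved in Section 3.

## 2. An inequality for sums of functions of order statistics

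We write $k,m,c_i$ for $k_n,m_n,c_{i,n}$. In this section $C$ denotes absolute constants, and $\|\cdot\|$ is the $L^2$ norm.

Let $\mathcal U$ be the set of vectors $u=(u_{k+1},\dots,u_{n-m})$ with $0<u_{k+1}<\dots<u_{n-m}<1$. The corresponding vector $U=(U_{i:n})$ of uniform order statistics has density $n!\,u_{k+1}^k(1-u_{n-m})^m/(k!\,m!)$ on $\mathcal U$. Put

$$\mathcal L(u)=n^{-1}\sum_ic_iF^{-1}(u_i),$$

so that $L_n$ has the same law as $\mathcal L(U)$.

Let $q_u$ be the piecewise linear function through $(0,0)$, the points $(p_i,u_i)$ and $(1,1)$. With $\ell(s)=s-1-\log s$, define

$$R(u)=-n\int_0^1\log q_u'=n\int_0^1\ell(q_u').$$

Explicitly,

$$e^{-R(u)}=\frac{n^n\,u_{k+1}^{k+1/2}(1-u_{n-m})^{m+1/2}}{(k+\frac12)^{k+1/2}(m+\frac12)^{m+1/2}}\prod_{i=k+1}^{n-m-1}(u_{i+1}-u_i).\tag{2.1}$$

For a law $H$ on $(0,1)$, let $K(H)$ be its divergence from the uniform law. By Jensen's inequality, $R(u)$ is the minimum of $nK(H)$ subject to $H^{-1}(p_i)=u_i$ for all $i$. The minimum is attained at $H^{-1}=q_u$.

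The image $G$ of $H$ under $F^{-1}$ satisfies $G^{-1}=F^{-1}\circ H^{-1}$ and $K(G,F)\le K(H)$. Every $G\ll F$ arises in this way with equality: take $H$ with density $(dG/dF)\circ F^{-1}$. Hence for every $\Delta\subset\mathbb R$

$$n\inf\{K(G,F):T_n(G)\in\Delta\}=\inf\{R(u):u\in\mathcal U,\ \mathcal L(u)\in\Delta\}.\tag{2.2}$$

We must therefore compare an integral over $\mathcal U$ with the supremum of a product of spacings. The next lemma does this for one spacing.

**Lemma 2.1.** *Let $a,b,f,g$ be nonnegative Borel functions on $(0,1)$, and suppose that $(v-u)a(u)b(v)\le1$ for all $u<v$. Then*

$$Z:=\iint_{u<v}a(u)f(u)\,b(v)g(v)\,du\,dv\le e\,\|f\|\,\|g\|.$$

The constant $e$ is best possible: take $f=g=1$, $a(u)=e^{\lambda u}$, $b(v)=\lambda e^{1-\lambda v}$ and let $\lambda\to\infty$. Its exact value matters, because the lemma will be applied up to $n-1$ times.

**Proof.** Truncate the four functions from above, add a small constant to each, and rescale. By passage to the limit, we may thus assume that they are bounded away from zero and infinity and that $\|f\|=\|g\|=1$. Put

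$$V(z)=\int_0^zaf,\qquad W(z)=\int_z^1bg,\qquad \pi_1=\frac{afW}Z,\qquad \pi_2=\frac{bgV}Z.$$

Then $\pi_1,\pi_2$ are probability densities, and their distribution functions satisfy

$$D:=P_1-P_2=VW/Z.$$

The functions $\pi_1,\pi_2,D$ are of exact order $1-z$, $z$ and $z(1-z)$ respectively, so all the integrals below converge absolutely.

For $0<s<1$ let $u_s=P_1^{-1}(s)$ and $v_s=P_2^{-1}(s)$, so that $u_s<v_s$. As $z$ runs from $u_s$ to $v_s$, the function $\gamma=(P_1(z)-s)/D(z)$ runs from 0 to 1, and

$$\frac{\partial\gamma}{\partial z}=\frac{(1-\gamma)\pi_1(z)+\gamma\pi_2(z)}{D(z)}=:\frac{\pi^\gamma(z)}{D(z)}.$$

This derivative is a probability density on $(u_s,v_s)$, so its entropy is at most $\log(v_s-u_s)$. Integrate this bound over $s$. For fixed $z$, change the variable from $s$ to $\gamma$, with $|ds|=D(z)\,d\gamma$. Using the convexity of $r\log r$, we obtain

$$\int_0^1\log(v_s-u_s)\,ds\ge\int_0^1\!\!\int_0^1\pi^\gamma\log\frac D{\pi^\gamma}\,d\gamma\,dz\ge\frac12\int\pi_1\log\frac D{\pi_1}+\frac12\int\pi_2\log\frac D{\pi_2}.$$

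By the hypothesis, the left-hand side is at most $-\int\pi_1\log a-\int\pi_2\log b$. Since $D/\pi_1=V/(af)$ and $D/\pi_2=W/(bg)$, it follows that

$$\int\pi_1\log\frac{aV}f+\int\pi_2\log\frac{bW}g\le0.\tag{2.3}$$

Jensen's inequality gives $\int\pi_1\log(f^2/\pi_1)\le0$ and $\int\pi_2\log(g^2/\pi_2)\le0$, whence

$$\int\pi_1\log\frac{fZ}{aW}+\int\pi_2\log\frac{gZ}{bV}\le0.\tag{2.4}$$

Add (2.3) and (2.4) and integrate by parts:

$$2\log Z\le-\int D'\log\frac VW=\int D\Big(\frac{af}V+\frac{bg}W\Big)=\int(\pi_1+\pi_2)=2.\qquad\square$$

We now iterate this inequality, carrying the partial sum along as a second variable. This avoids the Laplace transform, which would yield only the convex minorant of the rate function. For $u\in\mathcal U$ put

$$z_i=\operatorname{logit}u_i-\operatorname{logit}p_i,\qquad \operatorname{logit}s=\log\frac s{1-s}.$$

**Lemma 2.2.** *Let $S(u)=\sum_ih_i(u_i)$, where the $h_i$ are integer-valued Borel functions. For $\Lambda>0$ and integers $l$ and $d\ge1$,*

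$$\mathbf P\{l\le S(U)<l+d,\ \max_i|z_i(U)|\le\Lambda\}\le C\sqrt n\,\Lambda\,e^{-R_*},$$

*where $R_*=\inf\{R(u):l-d<S(u)<l+2d\}$.*

**Proof.** Put

$$f(s)=s^{-1/2}\,\mathbf 1\{|\operatorname{logit}s-\operatorname{logit}p_{k+1}|\le\Lambda\},$$

$$g(s)=(1-s)^{-1/2}\,\mathbf 1\{|\operatorname{logit}s-\operatorname{logit}p_{n-m}|\le\Lambda\}.$$

Then $\|f\|^2,\|g\|^2\le2\Lambda$. Let $E=\{l,\dots,l+2d-2\}$. On $(0,1)\times\mathbb Z$ define

$$M_{n-m}(s,r)=(1-s)^{m+1/2}\,\mathbf 1_E(r+h_{n-m}(s)),\qquad Z_{n-m}(s,r)=g(s)M_{n-m}(s,r).$$

For $i=n-m-1,\dots,k+1$ define recursively

$$\overline M_i(s,r)=\sup_{v>s}(v-s)M_{i+1}(v,r),\qquad \overline Z_i(s,r)=\int_s^1Z_{i+1}(v,r)\,dv,$$

$$M_i(s,r)=\overline M_i(s,r+h_i(s)),\qquad Z_i(s,r)=\overline Z_i(s,r+h_i(s)).$$

These functions are Borel, because $\overline M_i$ and $\overline Z_i$ are monotone in $s$. By induction, $Z_i=0$ wherever $M_i=0$. Put $\zeta_i=Z_i/M_i$, with $0/0=0$. Norms of functions of $(s,r)$ refer to the product of Lebesgue measure and counting measure.

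Fix $r$. Apply Lemma 2.1 with $b=M_{i+1}(\cdot,r)$ and $a=1/\overline M_i(\cdot,r)$, taking $a=0$ where $\overline M_i=0$. By duality,

$$\int_0^1(\overline Z_i/\overline M_i)^2(s,r)\,ds\le e^2\int_0^1\zeta_{i+1}^2(v,r)\,dv.$$

Sum over $r$. The map $(s,r)\mapsto(s,r+h_i(s))$ preserves the measure, so $\|\zeta_i\|\le e\|\zeta_{i+1}\|$. Since $\|\zeta_{n-m}\|^2\le2d\|g\|^2$, we get

$$\|\zeta_{k+1}\|\le e^{n-k-m-1}\sqrt{2d}\,\|g\|.\tag{2.5}$$

If $l\le S<l+d$, then $r+S\in E$ for each $r=0,\dots,d-1$. So the probability $P$ in the statement satisfies

$$dP\le\frac{n!}{k!\,m!}\sum_{r=0}^{d-1}\int_0^1f(s)\,s^{k+1/2}M_{k+1}(s,r)\,\zeta_{k+1}(s,r)\,ds.$$

Conversely, if $r+S\in E$ for such an $r$, then $l-d<S<l+2d$. By (2.1), therefore,

$$s^{k+1/2}M_{k+1}(s,r)\le n^{-n}(k+\tfrac12)^{k+1/2}(m+\tfrac12)^{m+1/2}e^{-R_*}.$$

Now apply the Cauchy–Schwarz inequality and (2.5). The factor $d$ cancels. Stirling's bounds $n!\le C\sqrt n\,n^ne^{-n}$ and $(j+\frac12)^{j+1/2}\le Ce^jj!$ then give $P\le C\sqrt n\,\|f\|\|g\|e^{-R_*}$. $\square$

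For $\eta>0$, let $u^\eta\in\mathcal U$ be obtained from $u$ by adding $\eta$ to every $z_i$.

**Lemma 2.3.** $\sqrt{2R(u^\eta)}\le\sqrt{2R(u)}+\eta\sqrt n$.

**Proof.** Let $\psi(s)=\operatorname{logit}^{-1}(\operatorname{logit}s+\eta)$. Then $|\log\psi'|\le\eta$ and $\int_0^1\psi'=1$, so Hoeffding's lemma gives $-\int_0^1\log\psi'\le\eta^2/2$. Let $H^{-1}=q_u$, and let $\widetilde H$ be the image of $H$ under $\psi$. By Pinsker's inequality,

$$K(\widetilde H)=K(H)-\int\log\psi'\,dH\le K(H)+\eta\sqrt{2K(H)}+\eta^2/2.$$

It remains to note that $R(u)=nK(H)$ and $R(u^\eta)\le nK(\widetilde H)$. $\square$

The last lemma of this section passes from intervals to a half-line without moving the level $t$.

**Lemma 2.4.** *Assume* **(i)** *and $y<\infty$. Put $\eta=1/((1+x)\sqrt n)$ and let $\Lambda\ge\eta$. Split the indices into $N$ blocks, let $j(i)$ be the first index of the block containing $i$, and put*

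$$\mathcal G=\{u\in\mathcal U:\ |z_i|\le\Lambda,\ |z_i-z_{j(i)}|\le\eta\ \text{ for all }i\}.$$

*If $\{R\le y\}\subset\mathcal G$, then, with $M=N\Lambda/\eta$,*

$$\mathbf P\{L_n\ge t\}\le\mathbf P\{U\notin\mathcal G\}+C\sqrt n\,\Lambda M\log(2M)\,e^{-y}.$$

**Proof.** Let $z_j^*$ be the point of $[-\Lambda,\Lambda]$ nearest to $z_j$. Define a vector $\hat u$, not necessarily ordered, by

$$\operatorname{logit}\hat u_i=\operatorname{logit}p_i+\eta\lceil z^*_{j(i)}/\eta\rceil+\eta.$$

On $\mathcal G$ we have $u\le\hat u\le u^{3\eta}$ coordinatewise. Hence, by **(i)**,

$$\mathcal L(u)\le\mathcal L(\hat u)\le\mathcal L(u^{3\eta}),\qquad u\in\mathcal G.\tag{2.6}$$

The quantity $\mathcal L(\hat u)-t$ is an affine function of at most $3M$ indicators $\mathbf 1\{z_j>l\eta\}$. Here $j$ is the first index of a block, and $l$ is an integer with $|l|\le\Lambda/\eta$.

We use a classical fact (Muroga et al., 1961): an inequality $b_0+\sum_{j=1}^Db_j\xi_j\ge0$ on $\{0,1\}^D$ is equivalent to one with integer coefficients of modulus at most $(D+1)!$. Indeed, require the left-hand side to be $\ge0$ at the points where the inequality holds and $\le-1$ at the others. This defines a nonempty polyhedron of coefficient vectors containing no line. Take a vertex and clear denominators in Cramer's rule.

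Consequently there is a function $S$ as in Lemma 2.2 such that

$$\{S\ge0\}=\{\mathcal L(\hat u)\ge t\},\qquad |S|\le\exp\{CM\log(2M)\}.$$

Suppose that $S(u)\ge0$ and $R(u)\le y$. Then $u\in\mathcal G$, so $\mathcal L(u^{3\eta})\ge t$ by (2.6). By (2.2) and Lemma 2.3, $x\le\sqrt{2R(u)}+3/(1+x)$. It follows that $R\ge y-3$ on the whole set $\{S\ge0\}$.

Apply Lemma 2.2 with $d=2^j$ and $l=2^j-1$, for $j=0,1,\dots$. The intervals $[l,l+d)$ cover the nonnegative integers, and $S>l-d$ means $S\ge0$. Only $CM\log(2M)$ values of $j$ are needed. Summing over them and using the first inequality in (2.6) completes the proof. $\square$

**Remark 2.1.** Conjugating an operator by a weight to obtain an $L^2$ bound is a familiar device for heat kernels (Davies, 1987). In Lemma 2.2 the weight is the solution of the variational problem itself. Lemma 2.1 works with the marginals of a product density restricted to $\{u<v\}$. Such densities are the maximum entropy laws studied by Butucea et al. (2018).

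## 3. Proofs

Write $\bar x=1+x$. After the proof of Theorem 1.1, the letters $c,C$ denote positive constants that depend only on $\varepsilon$ and $A$.

**Proof of Theorem 1.1.** By adding zero weights we may assume that $k=m=0$. If an infimum is infinite, the corresponding subset of $\mathcal U$ is empty by (2.2), and there is nothing to prove.

(a) If $R(u)\le y$, then $\ell(2nu_1)\le2y$ and $\ell(2n(1-u_n))\le2y$. Hence

$$\min(u_1,1-u_n)\ge e^{-2y-1}/(2n).\tag{3.1}$$

The vector $U$ violates (3.1) with probability at most $e^{-y}$. Moreover, (3.1) implies

$$\max_i|z_i|\le\Lambda:=2y+1+2\log2n.$$

Apply Lemma 2.4 with blocks of one index each, so that $M=n^{3/2}\bar x\Lambda$. We obtain

$$\mathbf P\{L_n\ge t\}\le Cn^2\bar x\Lambda^2\log(2M)\,e^{-y}\le Cn^3(1+y)^3e^{-y}.$$

(b) Take $h_i(s)=\lfloor10c_iF^{-1}(s)/\delta\rfloor$, so that $0\le10n\mathcal L/\delta-S<n$. Let $l,\dots,l+d-1$ be the $d=21n$ integers in the interval $10nt/\delta+(-11n,10n]$. Then $|\mathcal L-t|\le\delta$ implies $l\le S<l+d$, while $l-d<S<l+2d$ implies $|\mathcal L-t|\le4\delta$.

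Now use (2.2) and Lemma 2.2 with $\Lambda=2y_\delta+1+2\log2n$. As in (a), the event $\max_i|z_i(U)|>\Lambda$ has probability at most $e^{-y_\delta}$. $\square$

**Proof of Theorem 1.2(a).** Since $1-\Phi(x)\ge ce^{-y}/\bar x$, it suffices to show that $\mathbf P\{L_n\ge t\}\le C\bar x^{24}e^{-y}$. Let $\gamma=\gamma(\varepsilon)>0$ be a small constant, chosen below. If $\bar x^6>\gamma n$, the bound follows from (1.3).

Suppose that $\bar x^6\le\gamma n$, and put $b=\lfloor\gamma n/\bar x^4\rfloor\ge\bar x^2/2$. Split the indices into $N\le3\bar x^4/\gamma$ blocks of at most $b$ consecutive indices. Write $\xi_i=u_i-p_i$. We claim that, with an absolute constant $C_0$, the inequalities

$$|\xi_i|\le C_0\bar x/\sqrt n,\qquad|\xi_i-\xi_{j(i)}|\le C_0\bar x\sqrt b/n\qquad\text{for all }i\tag{3.2}$$

hold whenever $R(u)\le y$, and hold for $u=U$ outside an event of probability at most $2(N+1)e^{-y}$.

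Let $R(u)\le y$ and $0\le p<p'\le1$. By Jensen's inequality, the mean slope $s$ of $q_u$ on $[p,p']$ satisfies $n(p'-p)\ell(s)\le y$. Since $\ell(s)\le v$ implies $|s-1|\le\sqrt{2v}+v$, we get

$$n\,|q_u(p')-q_u(p)-(p'-p)|\le x\sqrt{n(p'-p)}+y.$$

Taking $p'=p_i$ and $p=0$ or $p=p_{j(i)}$ gives (3.2).

For the random vector, write $U_{i:n}=E_i/E_{n+1}$, where the $E_i$ are the partial sums of independent standard exponential variables. The maximal form of Bernstein's inequality gives

$$\mathbf P\Big\{\max_{r\le d}|E_{j+r}-E_j-r|>x\sqrt d+y\Big\}\le2e^{-y}.$$

Use it once with $j=0$, $d=n+1$, and once for each block. Outside the exceptional events, $|E_i-i|\le2\bar x\sqrt n\le n/2$ for all $i\le n+1$, provided $\gamma$ is small. This gives the first inequality in (3.2). The second follows from

$$\xi_i-\xi_j=\frac{E_i-E_j-(i-j)}{E_{n+1}}+(i-j)\Big(\frac1{E_{n+1}}-\frac1n\Big).$$

The claim is proved.

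For small $\gamma$, (3.2) and **(ii)** place all the $u_i$ in $[\varepsilon/2,1-\varepsilon/2]$, where the first two derivatives of logit are bounded. Thus, with constants independent of $\gamma$,

$$|z_i|\le C\bar x/\sqrt n=:\Lambda,\qquad|z_i-z_{j(i)}|\le C\big(|\xi_i-\xi_{j(i)}|+|\xi_{j(i)}|\,b/n\big)\le C\sqrt\gamma\,\eta.$$

Fix $\gamma$ so that the last expression is at most $\eta$. Lemma 2.4 then applies with $M\le C\bar x^6$, and it gives $\mathbf P\{L_n\ge t\}\le C\bar x^8e^{-y}$. $\square$

For the remaining assertions we use a change of variables. Let $q$ be an increasing concave bijection of $[0,1]$ for which $\varphi=-\log q'$ is bounded. Then $\varphi$ is nondecreasing. Put $R_q=n\int_0^1\varphi$ and $\nu=\sqrt n\,d\varphi$.

Let $V_1,\dots,V_n$ be independent uniform variables with empirical distribution function $\Gamma_n$, and put $B_n(s)=\sqrt n(s-\Gamma_n(s))$. Integration by parts gives $\sum_j\varphi(V_j)=R_q+\int B_n\,d\nu$ almost surely. The substitution $U_j=q(V_j)$ therefore yields

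$$\mathbf P\{L_n\ge t\}=e^{-R_q}\,\mathbf E\Big[e^{-\int B_nd\nu};\ \mathcal L\big((q(V_{i:n}))_i\big)\ge t\Big].\tag{3.3}$$

By the theorem of Komlós et al. (1975), $B_n$ can be coupled with a Brownian bridge $B$ so that, with an absolute constant $C_0$,

$$\mathbf P\{\sqrt n\,\|B_n-B\|_\infty>C_0(\log n+v)\}\le C_0e^{-v},\qquad v\ge0.\tag{3.4}$$

The next lemma finds the measure $\nu$ that is least favourable in (3.3). The Airy ground state used in its proof is well known in the study of Brownian motion near a curved barrier (Groeneboom, 1989; Ferrari and Spohn, 2005).

**Lemma 3.1.** *Let $\min(\alpha,\beta,1-\alpha-\beta)\ge\varepsilon/2$. Put $I=[\alpha,1-\beta]$, and define $\theta>0$ by $\sinh^2\theta=(1-\alpha-\beta)/(\alpha\beta)$. There is a concave $C^1$ function $w$ on $[0,1]$, linear on each side of $I$, such that*

$$w(0)=w(1)=0,\qquad|w'|\le C,\qquad\int_0^1w'^2=\theta,$$

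*and $w\ge c$, $w''=-w^{-3}$ on $I$. For a finite measure $\nu$ on $I$ and $|\delta|\le1$, put*

$$\Xi(\nu,\delta)=\mathbf E\Big[e^{-\int(B-\delta w)\,d\nu};\ B>\delta w\text{ on }I\Big].$$

*Then the following holds for every $\lambda\ge1$.*

*(a) If $\int w\,d\nu\le\lambda\sqrt\theta$, then $\Xi(\nu,\delta)\ge c\lambda^{-1/3}\exp\{-\kappa(\theta\lambda)^{2/3}\}$.*

*(b) If $d\nu=\lambda\theta^{-1/2}w^{-3}ds$ on $I$, then $\Xi(\nu,\delta)\le C\exp\{-\kappa(\theta\lambda)^{2/3}\}$.*

**Proof.** Note that $c\le\theta\le C$ and $\cosh^2\theta=(1-\alpha)(1-\beta)/(\alpha\beta)$. Choose $a,b>0$ with $ab\sinh\theta=1$ and $a/b=\alpha\cosh\theta/(1-\alpha)$. For $0\le\tau\le\theta$ set

$$v(\tau)=a\cosh\tau+b\cosh(\theta-\tau),\qquad s(\tau)=\frac{a\cosh\tau}{v(\tau)},\qquad w(s(\tau))=\frac1{v(\tau)}.$$

Then $s(0)=\alpha$, $s(\theta)=1-\beta$ and $ds/d\tau=w^2$. Also $w'(s)=-v'(\tau)$, and so $w''=-w^{-3}$. In particular $w'(\alpha)=w(\alpha)/\alpha$ and $w'(1-\beta)=-w(1-\beta)/\beta$. Hence the continuation of $w$ by its tangents vanishes at 0 and 1, and $\int_0^1w'^2=\int_Iw^{-2}=\theta$.

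The Gaussian process $Y_\tau=B(s(\tau))/w(s(\tau))$ has covariance

$$\cosh\tau\,\cosh(\theta-\tau')/\sinh\theta,\qquad\tau\le\tau'.$$

Its law is

$$\Big(\frac{\sinh\theta}{2\pi}\Big)^{1/2}\exp\Big\{-\frac12\int_0^\theta Y_\tau^2\,d\tau\Big\}\,\mathbf W(dY),\tag{3.5}$$

where $\mathbf W$ is Wiener measure with Lebesgue measure as the initial distribution. To see this, recall the Cameron–Martin formula for a Brownian motion $W$ started at $z$:

$$\mathbf E_z\exp\Big\{-\frac12\int_0^\tau W^2\Big\}=(\cosh\tau)^{-1/2}\exp\Big\{-\frac{z^2}2\tanh\tau\Big\}.$$

It shows that (3.5) is the law of the diffusion $dY=-\tanh(\theta-\tau)Y\,d\tau+dW$ with $Y_0\sim N(0,\coth\theta)$. This diffusion has the stated covariance.

Let $\rho$ be the image of $w\,d\nu$ under $s\mapsto\tau$. Since $\mathbf W$ is invariant under the addition of constants,

$$\Xi(\nu,\delta)=\Big(\frac{\sinh\theta}{2\pi}\Big)^{1/2}\int_{\{Y>0\}}\exp\Big\{-\int Y\,d\rho-\frac12\int_0^\theta(Y+\delta)^2\Big\}\,\mathbf W(dY).\tag{3.6}$$

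Put $\mu=\lambda/\sqrt\theta$, and let $\mathcal H_\mu=-\frac12\,d^2/dz^2+\mu z$ on $(0,\infty)$, with the Dirichlet condition at 0. Its least eigenvalue is $\kappa\mu^{2/3}$. The normalized positive eigenfunction $g$ is a constant multiple of $\mu^{1/6}\mathrm{Ai}((2\mu)^{1/3}z+a_1)$. Observe that $\kappa\mu^{2/3}\theta=\kappa(\theta\lambda)^{2/3}$.

(a) By the Feynman–Kac formula,

$$\mathbf P^*(dY)=g(Y_0)g(Y_\theta)\exp\Big\{\kappa\mu^{2/3}\theta-\mu\int_0^\theta Y\Big\}\mathbf 1\{Y>0\}\,\mathbf W(dY)$$

is a probability measure under which every $Y_\tau$ has density $g^2$. The mass of $\rho$ is at most $\mu\theta$, so

$$\mathbf E^*\Big(\mu\int_0^\theta Y-\int Y\,d\rho\Big)\ge0.$$

Moreover, $g^2\le C\mu^{1/3}$ and $\mathbf E^*Y_\tau^2\le C$. Write (3.6) as an expectation under $\mathbf P^*$ and apply Jensen's inequality. This proves (a).

(b) Here $d\rho=\mu\,d\tau$, so (3.6) is at most $C\langle1,e^{-\theta\mathcal H_\mu}1\rangle$. Since $\Xi\le1$, we may assume that $r:=\mu^{-2/3}\le\theta/2$. Then

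$$\langle1,e^{-\theta\mathcal H_\mu}1\rangle\le e^{-(\theta-2r)\kappa\mu^{2/3}}\|e^{-r\mathcal H_\mu}1\|^2.$$

By scaling, the squared norm equals $\mu^{-1/3}\|e^{-\mathcal H_1}1\|^2$. It is bounded, because $(e^{-\mathcal H_1}1)(z)\le\mathbf E_z\exp\{-\int_0^1W\}=e^{-z+1/6}$. $\square$

**Proof of Theorem 1.2(b).** Write $\alpha,\beta,\theta$ for $\alpha_n,\beta_n,\theta_n$, and let $I=[\alpha,1-\beta]$. Choose $u\in\mathcal U$ with $\mathcal L(u)\ge t$ and $R(u)\le y+\frac12\le\bar x^2/2$. Let $q$ be the least concave majorant of $q_u$. Then $q(p_i)\ge u_i$ for all $i$, the measure $\nu$ is supported in $I$, and $R_q\le R(u)$ by Jensen's inequality.

We have

$$\int_0^1(e^{-\varphi}-1+\varphi)=R_q/n\le\bar x^2/(2n).$$

The maximum of $|\varphi|$ is attained throughout $(0,\alpha)$ or throughout $(1-\beta,1)$. Hence it is bounded by a constant. The inequality $e^{-s}-1+s\ge\frac12s^2e^{-|s|}$ now gives

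$$\|\varphi\|_\infty\le\frac{C\bar x}{\sqrt n},\qquad\nu(I)\le C\bar x,\qquad\sqrt n\,\|\varphi\|\le\lambda:=\bar x\Big(1+\frac{C\bar x}{\sqrt n}\Big).\tag{3.7}$$

Consequently $\int w\,d\nu=-\sqrt n\int_0^1w'\varphi\le\lambda\sqrt\theta$, and Lemma 3.1(a) applies.

Put

$$\delta=C_1(\log n+\bar x^{2/3})/\sqrt n,\qquad\mathcal K=\{|B_n-B|\le\delta w\text{ on }I\}.\tag{3.8}$$

By (3.4), we can choose $C_1$ so that $\mathbf P(\mathcal K^c)$ is at most half the lower bound in Lemma 3.1(a). Then choose $n_0$ so that $\delta\le1$ for $n\ge n_0$.

On the event $\mathcal K\cap\{B>\delta w\text{ on }I\}$ we have $\Gamma_n(p_i)<p_i$. Hence $V_{i:n}>p_i$ and $q(V_{i:n})\ge u_i$ for all $i$, so the event in (3.3) occurs. We also have there

$$\int B_n\,d\nu\le\int(B-\delta w)\,d\nu+2\delta\lambda\sqrt\theta.$$

The integrand defining $\Xi$ is at most one. Therefore

$$\mathbf P\{L_n\ge t\}\ge e^{-R_q-2\delta\lambda\sqrt\theta}\big(\Xi(\nu,\delta)-\mathbf P(\mathcal K^c)\big)\ge c\lambda^{-1/3}\exp\{-y-2\delta\lambda\sqrt\theta-\kappa(\theta\lambda)^{2/3}\}.$$

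For $x\le A\sqrt n$ we have $\bar x\log n/\sqrt n\le C\log(2+x)$, and hence

$$\delta\lambda\le C\log(2+x)+Cx^{5/3}/\sqrt n.$$

Since $1-\Phi(x)\le e^{-y}$, inequality (1.6) follows. $\square$

**Proof of Theorem 1.2(c).** The upper bound is (1.5). For the lower bound, keep $q$ and $\nu$ from the proof of (b), and now put $\delta=C_1(\log\bar x)/\bar x$. By (b) we may assume that $\bar x$ exceeds any prescribed constant.

For $\bar x\ge e$ we have $\delta\sqrt n\ge cC_1\log n$. By (3.4) we can therefore fix $C_1$ so that

$$\mathbf P\{\|B_n-B\|_\infty>\delta\}\le Cn^{-2}.$$

We then take $\bar x$ so large that $\delta\le1/4$ and $\delta^2<\varepsilon$.

Let $J_n(s)=c_i$ on $((i-1)/n,i/n]$ for $k<i\le n-m$, and $J_n=0$ elsewhere. Put $\Psi(s)=\int_0^sJ_n$, $Q=F^{-1}\circ q$ and $s_n=\lfloor ns+\frac12\rfloor/n$. Since $q(p_i)\ge u_i$,

$$\mathcal L\big((q(V_{i:n}))_i\big)-t\ge\frac1n\sum_ic_i\big(Q(V_{i:n})-Q(p_i)\big)=\int\big[\Psi(s_n)-\Psi(\Gamma_n(s))\big]\,dQ(s).\tag{3.9}$$

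Let $I'=[\alpha+\delta^2,1-\beta]$. Choose a probability measure $\pi$ on $I'$ such that the restriction of $J_n\,dQ$ to $I'$ is a nonnegative multiple of $\pi$. Put $\chi(s)=\min\{s/\alpha,\,1,\,(1-s)/\beta\}$ and $b=B-3\delta\chi$. Consider the event

$$\mathcal E=\Big\{\|b\|_\infty\le1,\quad\sup_{[\alpha,\alpha+\delta^2]}|b|\le\delta,\quad\Big|\int b\,d\pi\Big|\le\delta,\quad\int b\,d\nu\le0\Big\}.$$

We claim that $\mathbf P(\mathcal E)\ge c\delta^2$. The Cameron–Martin density for the shift $3\delta\chi$ depends only on the values of the path at $\alpha$ and $1-\beta$. It is bounded below on paths of norm at most one, so we may replace $b$ by $B$. By symmetry, the last condition then costs at most a factor 2.

The other three conditions hold on the intersection of the events

$$\{\|B\|_\infty\le1\},\quad\{|B(\alpha)|\le\delta/2\},\quad\Big\{\sup_{[\alpha,\alpha+\delta^2]}|B-B(\alpha)|\le\delta/2\Big\},\quad\Big\{\Big|\int B\,d\pi\Big|\le\delta\Big\}.$$

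Their probabilities are at least $c$, $c\delta$, $c$ and $c\delta$ respectively. Under a centred Gaussian law, the probability of an intersection of closed symmetric convex sets is at least the product of their probabilities (Royen, 2014). The claim follows.

Since $\delta^2\ge c/n$, the event $\mathcal E'=\mathcal E\cap\{\|B_n-B\|_\infty\le\delta\}$ also has probability at least $c\delta^2$ for $n\ge n_0$. On $\mathcal E'$,

$$\|B_n\|_\infty\le2,\qquad\delta\le B_n\le5\delta\ \text{ on }[\alpha,\alpha+\delta^2],\qquad\int B_n\,d\pi\ge\delta,\qquad\int B_n\,d\nu\le4\delta\nu(I).$$

We check that (3.9) is nonnegative on $\mathcal E'$. By increasing $n_0$ we may assume that $\delta\sqrt n$ exceeds any given constant.

- If $s<\alpha$, then $\Gamma_n(s)\le\alpha$, so $\Psi(\Gamma_n(s))=0$.
- If $\alpha\le s<\alpha+\delta^2$, then $\Gamma_n(s)\le s-\delta/\sqrt n\le s_n$.
- If $s>1-\beta$, then $\Psi(s_n)=\max\Psi$.

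Thus the integrand in (3.9) is nonnegative outside $I'$.

For $s\in I'$ we have $\Gamma_n(s)\ge\alpha+\delta^2-5\delta/\sqrt n\ge\alpha$. As in Gribkova (2016), continue the weight function beyond $1-\beta$ by its last value. This can only decrease the integrand on $I'$. Condition **(iii)** and the bound $\|B_n\|_\infty\le2$ then give

$$\Psi(s_n)-\Psi(\Gamma_n(s))\ge J_n(s)\Big(\frac{B_n(s)}{\sqrt n}-\frac Cn\Big),\qquad s\in I'.$$

The integral over $I'$ is nonnegative, because $\int B_n\,d\pi\ge\delta\ge C/\sqrt n$.

By (3.3) and (3.7) we conclude that

$$\mathbf P\{L_n\ge t\}\ge c\delta^2e^{-y-C\delta\bar x}\ge\bar x^{-C}e^{-y}.\qquad\square$$

**Proof of Theorem 1.3.** Apply Lemma 3.1 to $I=[p_{k+1},p_{n-m}]$; then $\theta\sim\theta_n$. Put

$$\varphi=\varphi_0-\frac{x_nw'}{\sqrt{n\theta}},\qquad q(s)=\int_0^se^{-\varphi},\qquad u_i=q(p_i),$$

where the constant $\varphi_0$ is determined by $q(1)=1$. Since $\int_0^1w'=0$ and $\int_0^1w'^2=\theta$, we have $R_q=n\varphi_0\sim x_n^2/2$. The measure $\nu$ is the one in Lemma 3.1(b), with $\lambda=x_n$.

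Let $M=2n^2$, let $i$ and $l$ run from $k+1$ to $n-m$, and define

$$F^{-1}(s)=\sum_lM^{-l}\,\mathbf 1\{s>u_l\},\qquad c_i=M^i,\qquad nt_n=\sum_{l\le i}M^{i-l}.$$

Then $n\mathcal L(U)=\sum_{i,l}M^{i-l}\mathbf 1\{U_{i:n}>u_l\}$. Every coefficient with $l\le i$ is at least one, while those with $l>i$ add up to less than one. Therefore

$$\{\mathcal L(U)\ge t_n\}=\{U_{i:n}>u_i\text{ for all }i\}.$$

By (2.2) and the continuity of $R$, we have $y\le R(u)\le R_q$.

The event in (3.3) is now $\{V_{i:n}>p_i\text{ for all }i\}$. On it, $B_n\ge-n^{-1/2}$ throughout $I$, so $e^{-\int B_nd\nu}\le C$. Define $\delta$ and $\mathcal K$ by (3.8), with $x_n$ in place of $\bar x$. Take $C_1$ so large that $\mathbf P(\mathcal K^c)\le\exp\{-\kappa(\theta x_n)^{2/3}\}$. If $\mathcal K$ also occurs, then for large $n$ we have $B>-2\delta w$ on $I$ and

$$\int B_n\,d\nu\ge\int(B+2\delta w)\,d\nu-3\delta x_n\sqrt\theta.$$

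Since $\delta x_n=o(x_n^{2/3})$, Lemma 3.1(b) gives

$$\mathbf P\{L_n\ge t_n\}\le e^{-R_q}\Big(e^{3\delta x_n\sqrt\theta}\,\Xi(\nu,-2\delta)+C\,\mathbf P(\mathcal K^c)\Big)\le\exp\{-R_q-(\kappa+o(1))(\theta x_n)^{2/3}\}.$$

Comparison with (1.6) shows that $R_q\le y+C(1+y)^{1/3}$. Hence $y\sim R_q$ and $x\sim x_n$. As $y\le R_q$, the last display yields

$$\log r_n(t_n)\le-(\kappa+o(1))(\theta_nx)^{2/3}.$$

The opposite inequality follows from (1.6). $\square$

**Proof of Corollary 1.1.** Let $\sigma$ be the increasing bijection of $[0,1]$ that equals $s+1/n$ on $[\alpha_n,1-\beta_n]$ and is linear on each remaining interval.

Suppose that $q$ is as in (3.3), that $\varphi$ is constant on $(0,\alpha_n)$ and on $(1-\beta_n,1)$, and that $R_q\le Cn$. As in (3.7), $\|\varphi\|_\infty\le C$. Since $\varphi$ is monotone, $0\le\sigma(s)-s\le1/n$ and $|\log\sigma'|\le C/n$, we obtain

$$-n\int_0^1\log(q\circ\sigma)'=n\int_0^1\varphi\circ\sigma-n\int_0^1\log\sigma'\le R_q+C.$$

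Hence the law $G_q$ with quantile function $F^{-1}\circ q\circ\sigma$ satisfies $nK(G_q,F)\le R_q+C$.

Take $G$ with $\int JG^{-1}\ge t$ and $nK(G,F)\le nK_J(t)+1$. Represent it by a law $H$ with $K(H)=K(G,F)$, as in Section 2, and put $u_i=H^{-1}(i/n)$. Then $\mathcal L(u)\ge t$. Let $q$ be the least concave majorant of the points $(0,0)$, $(i/n,u_i)$ and $(1,1)$. We have $R_q\le nK(G,F)$ and $q(\sigma(p_i))\ge u_i$. Hence $T_n(G_q)\ge t$, and so $y\le nK_J(t)+C$.

Conversely, take $u$ and $q$ from the proof of Theorem 1.2(b). Then $q\circ\sigma\ge u_i$ on $((i-1)/n,i/n]$, so $\int JG_q^{-1}\ge t$. This gives $nK_J(t)\le y+C$. A bounded change in $y$ affects only the constants in Theorem 1.2. $\square$

**Remark 3.1.** In the proof of Theorem 1.3, take instead $F^{-1}(s)=\sum_lM^l\mathbf 1\{s>u_l\}$, $c_i=M^{-i}$ and $nt=1$. The event $\{\mathcal L(U)\ge t\}$ becomes $\{U_{i:n}>u_i\text{ for some }i\}$. Let $u_i=p_i+z\sqrt{p_i(1-p_i)/n}$ with $z>0$ fixed, and let $\alpha_n\to\alpha$, $\beta_n\to\beta$. Then $x\to z$, and the probability tends to

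$$\mathbf P\Big\{\sup_{\alpha\le s\le1-\beta}B(s)/\sqrt{s(1-s)}>z\Big\}.$$

This is of order $z^2(1-\Phi(z))$ as $z\to\infty$ (Pickands, 1969). So the exponent in (1.5) must be at least 2.

The additive form of $L_n$ is also essential. For uniform observations, take the supremum of all standardized nonnegative combinations of $d$ fixed sample quantiles. This statistic is nondecreasing in each observation, and at a fixed level $z$ we again have $x\to z$. Its limit law has a $\chi_d$ component of positive weight, so its limiting tail is at least a constant multiple of $z^{d-1}(1-\Phi(z))$. Here $d$ is arbitrary.
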